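# A Short Proof of the Risk Guarantees for Crowdsourced Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives short, self-contained proofs of the guarantees of Xia et al. (2024) for Crowdsourced Multi-Label Learning (CMLL): two **unbiased risk estimators** and a **generalization error bound**. Each unbiasedness theorem reduces to one conditional expectation. The generalization bound is usually derived from McDiarmid's inequality, symmetrization with a ghost sample, and a contraction inequality. We derive it from a four-line inequality about a single example and Hoeffding's lemma, in one pass over the data. No ghost sample is drawn, no external inequality is left unproved, and both constants improve on the original ones. We also make explicit the hypotheses that the original proofs use, and correct a consistency claim in their appendix.

## 1. Introduction

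In multi-label learning (MLL), one instance may carry several labels. Complete and accurate label vectors are costly, so they are often replaced by the votes of several unreliable annotators. Xia et al. (2024) call the resulting prediction problem *Crowdsourced Multi-Label Learning* (CMLL), and their main guarantee has three parts. Their Theorem 1 rewrites the clean risk using the transition matrices of the individual annotators. Their Theorem 2 does so with one aggregated matrix per class. Their Theorem 3 bounds the generalization error of the loss used for training.

Most of the work lies in the third part. Its proof invokes McDiarmid's inequality, symmetrizes with a second sample, and applies the vector contraction inequality of Maurer (2016), whose constant comes from the sharp Khintchine inequality (Szarek, 1976). The shortest route we know from the literature substitutes scalar contraction in the last step, but it still has three stages, each with its own proof. This raises a question: *Can the guarantee be proved by a single argument about one example at a time?*

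We show that it can. Specifically, we first prove both unbiasedness theorems by conditioning on the instance. These two proofs streamline a known idea, and we claim no new technique for them. We then give our main simplification, a **replacement inequality** that trades the centered loss of one example directly for a Rademacher term in the predictor. Its proof is about as long as the one-step lemma behind scalar contraction, yet it also does the work of symmetrization. It produces a supermartingale that starts at the complexity term and ends above the generalization gap, and the bound follows. Finally, two small examples show that Theorem 1 needs a particular form of annotator independence, and that the appendix extension of Xia et al. (their Theorem 4) is false as stated. We prove a corrected extension by the same argument.

## 2. Related Work

### 2.1. Learning with Noisy Labels

Unbiased loss correction for class-conditional noise was developed by Natarajan et al. (2013) and extended by Patrini et al. (2017). Liu & Tao (2016) use importance weights instead. The closest multi-label result is that of Xie & Huang (2023), who correct each label separately and obtain Rademacher bounds. The algebra behind Theorem 2 belongs to this line of work. It is also known that forcing an unbiased risk to be non-negative introduces bias (Kiryo et al., 2017).

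### 2.2. Crowdsourcing

Modeling annotators by transition matrices goes back to Dawid & Skene (1979). Wei et al. (2022) compare loss correction on separate and aggregated labels. Hanada & Futami (2026, Proposition B.1) note that the conditional mean of an aggregated annotation is affine in the clean posterior, which is the fact used in Appendix B.

### 2.3. Rademacher Bounds

The standard proof (Bartlett & Mendelson, 2002; Mohri et al., 2018) combines bounded differences (McDiarmid, 1989), symmetrization (Giné & Zinn, 1984), and contraction (Ledoux & Talagrand, 1991). Recent expositions also proceed through concentration and symmetrization (Bandeira et al., 2026, Theorem 9.5).

We borrow three ideas. The first is from the contraction proof of Meir & Zhang (2003), extended by Maurer (2016): treat one term at a time and take a supremum over pairs of hypotheses. The second is a potential that combines observed losses with Rademacher terms for the future, as in online learning (Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012). Rakhlin & Sridharan (2015) derive tail bounds from such online arguments, using sequential symmetrization. The third is the exponential moment argument of Hoeffding (1963) and Azuma (1967). Our addition is to split the supremum so that the pair of hypotheses arises from the centered loss itself, with no prior symmetrization. We have not seen this step elsewhere.

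## 3. Problem Setting

### 3.1. Multi-Label Learning

Let $X$ be an instance and $Y\in\{0,1\}^K$ its label vector. For a predictor $f=(f_1,\dots,f_K)$ and a base loss $\ell:\mathbb R\times\{0,1\}\to[0,\infty)$, the risk is $R(f)=\mathbb E\sum_k\ell(f_k(X),Y_k)$. Write $\eta_{kj}(x)=P(Y_k=j\mid X=x)$. Conditioning on $X$ gives

$$R(f)=\sum_{k=1}^K\mathbb E\,r_k(X),\qquad r_k(x)=\sum_{j=0}^1\eta_{kj}(x)\,\ell(f_k(x),j).\tag{1}$$

As in the original work, all functions and suprema that appear are taken to be measurable.

### 3.2. Crowdsourced Multi-Label Learning

The learner sees $n$ independent copies of $(X,\{\tilde Y_{mk}\})$, where $\tilde Y_{mk}\in\{0,1\}$ is the vote of annotator $m\in\{1,\dots,M\}$ on class $k$.

**Data Generation Process.** The votes satisfy

$$P(\tilde Y_{mk}=j\mid Y_k=i,X)=T^{mk}_{ij},\qquad T^{mk}_{01}+T^{mk}_{10}<1.\tag{2}$$

Hence $p_{mk}(j\mid x):=\sum_iT^{mk}_{ij}\eta_{ki}(x)$ equals $P(\tilde Y_{mk}=j\mid X=x)$.

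**Aggregation.** The aggregated label is the vote of a random annotator, $\tilde Y_k=\tilde Y_{Ak}$. Given $X$, the index $A$ is drawn independently of the true labels and the votes, with fixed weights $\omega^m=P(A=m\mid X)$. This spells out the mixture model behind Eq. (18) of Xia et al. (2024).

## 4. The Proposed Proof

Theorems 1–3 are numbered as in Xia et al. (2024).

### 4.1. Unbiased Risk Estimator

We begin with the estimator that uses every annotator separately.

**Theorem 1.** *Suppose that, for each $k$, the votes $\tilde Y_{1k},\dots,\tilde Y_{Mk}$ are independent given $X$, and that every $p_{mk}(j\mid X)$ is almost surely positive. Then*

$$R(f)=\mathbb E\left[\frac1{2^M}\sum_{k=1}^K\sum_{j=0}^1\frac{\eta_{kj}(X)}{\prod_{m=1}^Mp_{mk}(\tilde Y_{mk}\mid X)}\,\ell(f_k(X),j)\right].\tag{3}$$

The proof is in Appendix A.

**Remark.** The original proof uses both hypotheses. Its Eq. (15) divides by the conditional probability of every vote pattern given $X$, and then factors that probability over the annotators. Section 5.2 shows that independence given $(X,Y)$ would not suffice.

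The second estimator needs one matrix per class and no independence between annotators.

**Theorem 2.** *Let $\bar T^k=\sum_m\omega^mT^{mk}$ and $\kappa_k=1-\bar T^k_{01}-\bar T^k_{10}$.*

*(Existence and Formulation) The aggregated label has the instance-independent transition matrix $\bar T^k$, that is, $P(\tilde Y_k=j\mid Y_k=i,X)=\bar T^k_{ij}$. Moreover, $\kappa_k>0$.*

*(Unbiasedness) For every predictor $f$,*

$$R(f)=\mathbb E\left[\sum_{k=1}^K\sum_{j=0}^1\frac{P(\tilde Y_k=j\mid X)-\bar T^k_{1-j,j}}{\kappa_k}\,\ell(f_k(X),j)\right].\tag{4}$$

The proof is in Appendix B. If the weights vary with $x$, the same proof gives (4) with $\bar T^k(x)$ in place of $\bar T^k$, although this matrix then generally depends on the instance.

**Practical Implementation.** For training, Xia et al. replace the noisy posterior by the average vote $s_k=\frac1M\sum_m\tilde Y_{mk}\in[0,1]$ and clip the coefficients at zero. The resulting loss is $\tilde{\mathcal L}(u,s)=\sum_k\tilde\ell_k(u_k,s_k)$, where

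$$\tilde\ell_k(v,s_k)=\frac{[s_k-\bar T^k_{01}]_+}{\kappa_k}\,\ell(v,1)+\frac{[1-s_k-\bar T^k_{10}]_+}{\kappa_k}\,\ell(v,0).\tag{5}$$

### 4.2. Replacing One Example

Let $Z=(X,s)$ be one example, and let $\sigma$ be an independent uniform sign. Throughout, expectations over signs are taken first. The offset $a$ below will collect the contributions of all the other examples.

**Lemma 1 (Replacement).** *Let $\mathcal H$ be a class of real functions, and let $(g_h)_{h\in\mathcal H}$ be uniformly bounded functions such that*

$$|g_h(z)-g_{h'}(z)|\le L\,|h(x)-h'(x)|\quad\text{for all }h,h'\in\mathcal H\text{ and }z=(x,s).\tag{6}$$

*Then, for every $a:\mathcal H\to\mathbb R$ that is bounded above,*

$$\mathbb E\sup_h\{a(h)+\mathbb Eg_h(Z)-g_h(Z)\}\le\mathbb E\sup_h\{a(h)+2L\sigma h(X)\}.\tag{7}$$

*Proof.* Put $b=a/2$, and give one half of the offset to each of the other two terms. The left side of (7) is then at most

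$$\begin{aligned}
&\sup_h\{b(h)+\mathbb Eg_h(Z)\}+\mathbb E\sup_{h'}\{b(h')-g_{h'}(Z)\}\\
&\quad\le\mathbb E\sup_{h,h'}\{b(h)+b(h')+g_h(Z)-g_{h'}(Z)\}\\
&\quad\le\mathbb E\sup_{h,h'}\{b(h)+b(h')+L|h(X)-h'(X)|\}\\
&\quad=\mathbb E\Big[\sup_h\{b(h)+Lh(X)\}+\sup_{h'}\{b(h')-Lh'(X)\}\Big].
\end{aligned}$$

The first inequality is $\sup\mathbb E\le\mathbb E\sup$, and the second is (6). The absolute value can be dropped because $h$ and $h'$ may be exchanged. The last line is the right side of (7), written out for $\sigma=\pm1$. ∎

### 4.3. Generalization Error Bound

Let $Z_i=(X_i,s^i)$, $1\le i\le n$, be the training examples. The empirical and population risks of the clipped loss are

$$\bar R(f)=\frac1n\sum_{i=1}^n\tilde{\mathcal L}(f(X_i),s^i),\qquad R_+(f)=\mathbb E\,\tilde{\mathcal L}(f(X),s).$$

Xia et al. write $\mathbb E[\bar R(f)]$ for $R_+(f)$. For a hypothesis class $\mathcal F$ and independent uniform signs $\sigma_i$, put

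$$\mathcal H_k=\{f_k:f\in\mathcal F\},\qquad\mathfrak R_n(\mathcal H_k)=\mathbb E\sup_{h\in\mathcal H_k}\frac1n\sum_{i=1}^n\sigma_ih(X_i)\ge0.$$

**Theorem 3.** *Suppose that $0\le\ell\le\lambda$ and that $\tilde{\mathcal L}(u,s)$ is $L_T$-Lipschitz in $u\in\mathbb R^K$ for each $s$. Let $\mu=\max_k1/\kappa_k$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\{R_+(f)-\bar R(f)\}\le2L_T\sum_{k=1}^K\mathfrak R_n(\mathcal H_k)+\lambda K\mu\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{8}$$

The proof is in Appendix C. The original theorem bounds the gap at the empirical minimizer $\hat f$, with $2\sqrt2$ in place of $2$ and $\mu+1$ in place of $\mu$. It therefore follows from (8).

## 5. Comparison and Counterexamples

### 5.1. Comparison of Proofs

Table 1 lists what each proof of Theorem 3 requires once its citations are unfolded.

*Table 1. Ingredients of the generalization bound.*

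| Ingredient | Xia et al. (2024) | Standard scalar route | This work |
|---|---|---|---|
| Hoeffding's lemma | yes | yes | yes |
| One-step lemma on pairs of hypotheses | yes | yes | yes |
| Inductions over the sample | two | two | **one** |
| Ghost sample and sign swapping | yes | yes | **no** |
| Sharp Khintchine inequality | yes | no | no |

The two inductions in the earlier proofs sit inside McDiarmid's inequality and the contraction inequality. Our single induction is the Hoeffding–Azuma argument, applied to a potential that already contains the Rademacher terms. The improved constants are a by-product, and the scalar route also gives them when combined with (9) below.

### 5.2. Counterexamples

Let $K=1$, let $X$ be constant, and let $P(Y=1)=1/2$. Each annotator votes $0$ when $Y=0$ and tosses a separate fair coin when $Y=1$. Thus $T_{01}=0$ and $T_{10}=1/2$, and each vote is positive with probability $1/4$.

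**Independence in Theorem 1.** Take $M=2$. The votes are independent given $(X,Y)$, as in the Dawid–Skene model. There are $0$, $1$ or $2$ positive votes with probabilities $5/8$, $1/4$ and $1/8$. The factor $\prod_m(2p_{m1}(\tilde Y_{m1}\mid X))^{-1}$ then equals $4/9$, $4/3$ or $4$, so its mean is $10/9$. Hence the right side of (3) is $\frac{10}9R(f)$.

**Effect of Clipping.** Theorem 4 of Xia et al. claims that, with probability at least $1-\delta$, the clean excess risk of $\hat f$ is at most twice their generalization bound. Its proof identifies $R_+$ with $R$, but clipping breaks this identity.

Take $M=1$ and $\ell(v,j)=\min\{1,(v-j)^2\}$, and let $\mathcal F$ consist of the constants in $[0,1]$. The two coefficients in (5) are $2s$ and $1-s$, with means $1/2$ and $3/4$. By the law of large numbers,

$$\hat f=\frac{\sum_i2s^i}{\sum_i(1+s^i)}\longrightarrow\frac25\quad\text{almost surely.}$$

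Since $R(v)=\frac14+(v-\frac12)^2$, the excess risk tends to $1/100$. The claimed bound tends to zero, because $\mathfrak R_n(\mathcal H_1)\le n^{-1/2}$. The claim is therefore false. Theorem 3 is unaffected, and Appendix C proves the extension for the unclipped loss.

## 6. Conclusion

We have proved the unbiasedness and generalization theorems for CMLL from first principles. Unbiasedness follows by conditioning on the instance. Generalization follows from one replacement inequality, which removes symmetrization and lets contraction and concentration share an induction. The same argument bounds the clean excess risk once the clipping is removed.

## A. Proof of Theorem 1

The contribution of class $k$ inside the expectation in (3) is

$$r_k(X)\prod_{m=1}^M\frac1{2p_{mk}(\tilde Y_{mk}\mid X)}.$$

Given $X$, the $M$ factors are independent, and each has mean $\sum_{j=0}^1\frac{p_{mk}(j\mid X)}{2p_{mk}(j\mid X)}=1$. The contribution thus has conditional mean $r_k(X)$, and (1) gives (3). ∎

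## B. Proof of Theorem 2

Conditioning on $A$ and using (2) gives $P(\tilde Y_k=j\mid Y_k=i,X)=\sum_m\omega^mT^{mk}_{ij}=\bar T^k_{ij}$. Also, $\kappa_k$ is a weighted average of the positive numbers $1-T^{mk}_{01}-T^{mk}_{10}$.

The event $\{\tilde Y_k=j\}$ therefore has conditional probability $\bar T^k_{1-j,j}$ when $Y_k\ne j$, and $\kappa_k$ more when $Y_k=j$. Hence

$$P(\tilde Y_k=j\mid X)=\bar T^k_{1-j,j}+\kappa_k\,\eta_{kj}(X).$$

The fraction in (4) equals $\eta_{kj}(X)$, so (4) is (1). ∎

## C. Proof of Theorem 3

Besides Lemma 1, we need only the following classical fact, whose proof we recall.

**Lemma 2 (Hoeffding, 1963).** *If $U$ lies in an interval of length $c$ and $\mathbb EU\le0$, then $\mathbb Ee^{tU}\le e^{t^2c^2/8}$ for all $t\ge0$.*

*Proof.* Let $\psi(t)=\log\mathbb Ee^{tU}$, so that $\psi(0)=0$ and $\psi'(0)\le0$. The value $\psi''(t)$ is the variance of $U$ under the law reweighted by $e^{tU-\psi(t)}$. It is at most $c^2/4$, since $U$ stays within $c/2$ of the midpoint of the interval. Integrate twice. ∎

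*Proof of Theorem 3.* For $h\in\mathcal H_k$, put $g_{k,h}(z)=\tilde\ell_k(h(x),s_k)$. Varying only the $k$-th argument of $\tilde{\mathcal L}$ shows that (6) holds with $L=L_T$. The two numerators in (5) are at most $s_k$ and $1-s_k$, so

$$0\le g_{k,h}\le B:=\lambda\mu.\tag{9}$$

Let $d_{k,h}=\mathbb Eg_{k,h}(Z)-g_{k,h}$, and let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_i$. For $0\le i\le n$, define

$$V_i=\sum_{k=1}^K\mathbb E_i\sup_{h\in\mathcal H_k}\Big\{\sum_{r\le i}d_{k,h}(Z_r)+2L\sum_{r>i}\sigma_rh(X_r)\Big\}.$$

We may assume that every $\mathfrak R_n(\mathcal H_k)$ is finite. By $\sup\mathbb E\le\mathbb E\sup$, the sign average of $\sup_h\sum_{r>i}\sigma_rh(X_r)$ lies between $0$ and its value for $i=0$. So these suprema are almost surely finite, and each $V_i$ is bounded. At the two ends,

$$V_0=2Ln\sum_k\mathfrak R_n(\mathcal H_k),\qquad V_n\ge n\sup_{f\in\mathcal F}\{R_+(f)-\bar R(f)\}.\tag{10}$$

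Given $Z_1,\dots,Z_{i-1}$, the increment $V_i-V_{i-1}$ has two properties.

* *Its mean is at most zero.* For each $k$, fix all $(Z_r,\sigma_r)$ with $r\ne i$ and apply Lemma 1 with
$$a(h)=\sum_{r<i}d_{k,h}(Z_r)+2L\sum_{r>i}\sigma_rh(X_r).$$
Averaging over the variables with $r>i$ and summing over $k$ gives $\mathbb E_{i-1}V_i\le V_{i-1}$.

* *It lies in an interval of length $c=KB$.* By (9), changing $Z_i$ moves each of the $K$ suprema in $V_i$ by at most $B$, and it does not affect $V_{i-1}$.

Lemma 2 now gives $\mathbb E_{i-1}e^{t(V_i-V_{i-1})}\le e^{t^2c^2/8}$. Iterating yields $\mathbb Ee^{t(V_n-V_0)}\le e^{nt^2c^2/8}$. For $\varepsilon>0$, Markov's inequality with $t=4\varepsilon/c^2$ gives

$$P(V_n>V_0+n\varepsilon)\le e^{-2n\varepsilon^2/c^2}.\tag{11}$$

Take $\varepsilon=c\sqrt{\log(1/\delta)/(2n)}$ and use (10) to obtain (8). ∎

**Extension of Theorem 3.** Let $\omega^m=1/M$ and remove the clipping from (5). With $w_k=(s_k-\bar T^k_{01})/\kappa_k$, the loss for class $k$ becomes

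$$\ell^\circ_k(v,s_k)=w_k\,\ell(v,1)+(1-w_k)\,\ell(v,0).$$

**Theorem 4.** *Suppose that $0\le\ell\le\lambda$ and that each $\ell^\circ_k$ is $L$-Lipschitz in $v$. Let $\hat f$ minimize the empirical risk of $\sum_k\ell^\circ_k$ over $\mathcal F$, and let $f^*$ minimize $R$ over $\mathcal F$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat f)-R(f^*)\le2L\sum_{k=1}^K\mathfrak R_n(\mathcal H_k)+2\lambda K(2\mu-1)\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* Since $\mathbb E[s_k\mid X]=P(\tilde Y_k=1\mid X)$, Appendix B gives $\mathbb E[w_k\mid X]=\eta_{k1}(X)$. The unclipped loss therefore has mean $R(f)$. Both $w_k$ and $1-w_k$ are at most $\mu$, and $\mu\ge1$, so $|w_k|+|1-w_k|\le2\mu-1$. Thus the functions

$$g_{k,h}(z)=\ell^\circ_k(h(x),s_k)-\ell^\circ_k(f^*_k(x),s_k)$$

satisfy (6) and take values in an interval of length $B=2\lambda(2\mu-1)$. The derivation of (11) used only these two properties, so (11) holds with $c=KB$.

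By the choice of $\hat f$, we have $\sum_{k,i}g_{k,\hat f_k}(Z_i)\le0$. Taking $h=\hat f_k$ in each supremum therefore gives $V_n\ge n(R(\hat f)-R(f^*))$. The same choice of $\varepsilon$ completes the proof. ∎
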